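# Optimal Dictionaries for Classification Tasks With Dependent Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smallest $l_1$-norm of output weights achievable with a dictionary of $k$ bounded units is studied for an arbitrary prior on binary classification tasks. The domain is a random sample of $m$ points, and the dictionary may be tailored both to the prior and to the sample. The optimum is characterized, up to absolute constants in the norm and a factor of order $m$ in the dictionary size, by an approximation problem that does not involve the sample. It is deduced that on the $d$-dimensional sphere, every rotation-invariant prior on balanced tasks is nearly as costly as random labels unless the dictionary is exponentially large in $d$. For linear classifiers in high dimension, the trade-off between size and norm is determined up to logarithmic factors. Polynomial lower bounds follow for half-space and disc range counting with subtraction, bounded coefficients, and polynomial storage.**

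***Index Terms*— Dependent labels, dictionaries of computational units, isotropic priors, range searching, variational norms.**

## I. Introduction

A network with a linear output computes a linear combination of units from a dictionary. The least $l_1$-norm of output weights needed for a function is its variation with respect to the dictionary [4], [5]. A large variation forces either many units or large weights.

Kůrková and Sanguineti [1] asked how a dictionary should be chosen when tasks are drawn from a known prior. They treated independent labels. For uniform labels on $m$ points and $k$ binary-valued units, their bound gives a typical variation of order at least $\sqrt{m/\ln k}$. They argued that prior knowledge improves the prospects of small dictionaries, and proposed extending the analysis to more general priors. Correlations under dependent labels were examined in [2], while the recent study [3] again assumes a product prior.

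Structured priors present two difficulties. First, they contain little randomness. There are only about $m^d$ linear classifiers on $m$ points in dimension $d$ [6], so counting gives bounds that are merely polynomial in $d$ and $\ln m$. Second, a dictionary with $k\ge m$ units can span all functions on the domain. Dimension arguments for features chosen independently of the sample [4], [7] therefore do not apply to dictionaries tailored to it.

We overcome both difficulties for sampled domains and obtain the following results.

1) *Arbitrary priors* (Theorem 4.2). The best tailored dictionary of size $k$ is matched, up to an absolute constant, by $km$ units fixed before sampling together with $km$ random sign vectors. Whatever part of the prior lies beyond its first $km$ principal components costs as much as label noise.

2) *Isotropic priors* (Theorem 5.2). For every rotation-invariant prior on balanced tasks and $m\le k\le 2^d$, most tasks have variation of order at least $\sqrt m/(\ln k)^{3/4}$. A random dictionary achieves nearly this value for all labelings. Thus even the knowledge that a task is linearly separable brings almost no gain.

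3) *Linear classifiers* (Theorem 5.4). Put $N=m/(k^{1/d}\ln k)$. For $d\ge\ln m$ and $k\ge200^d$, the optimal norm is $1+N^{1/2}$ for a linear output and $1+N^{1/3}$ for a thresholded output, within a factor $O((\ln m)^{1/4})$.

4) *Range counting* (Corollary 5.6). Answering half-space queries in $\mathbb R^d$ by adding and subtracting stored subset sums takes polynomially many operations whenever at most $m^{d-1-\varepsilon}$ sums are stored. Strong bounds were known without subtraction [8] and for dynamic structures [9]. For static structures with subtraction, the closest result known to us is [10], which concerns linear storage and a specially constructed family of polygons.

Several ideas are borrowed. Rudelson and Vershynin [12] used symmetrization and contraction to compare norms of a matrix and of a random submatrix. Replacing a function on a sample by a bounded function on the whole space is the idea behind dense model theorems [13]. Lemma 5.1 adapts the tail estimate of Kindler, Kirshner, and O'Donnell [14] to the sphere. High-degree components are also known to behave like noise in kernel regression [15].

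Section II fixes the model, and Section III defines the measures of sparsity. Section IV proves the general characterization, which Section V applies to particular priors. Sections VI and VII give conclusions and limitations.

## II. Preliminaries

Let $(\Omega,\mu)$ and $(A,\rho)$ be standard probability spaces, with $\mu$ atomless. A *prior* is given by a measurable function $f:A\times\Omega\to\{-1,1\}$. The *task* $f_a:=f(a,\cdot)$ is drawn according to $\rho$, and $E_a$ denotes the corresponding mean. The *domain* $X=\{x_1,\dots,x_m\}$, $m\ge2$, consists of independent points with distribution $\mu$. We write

$$\langle u,v\rangle_\mu:=\int uv\,d\mu,\qquad \langle u,v\rangle_X:=\frac1m\sum_{i=1}^m u(x_i)v(x_i),$$

with associated norms $\|\cdot\|_\mu$ and $\|\cdot\|_X$. The norm of $L^p(\rho)$ is $\|\cdot\|_{\rho,p}$. Norms and inner products without subscripts refer to $L^2(\rho\times\mu)$.

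A *unit* is a measurable function with values in $[-1,1]$, and a *dictionary* is a finite set of units. No parametric form is required, so units may be outputs of deep networks.

Throughout, $k\ge8$ and

$$\gamma:=\sqrt{\ln k/m}.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. The phrase "with probability" refers to the choice of $X$.

We use two standard facts. Bernstein's inequality implies that independent centered variables with $EY_i^2\le1$ and $|Y_i|\le2\sqrt{m/q}$, $q\ge2$, satisfy

$$\Big(E\Big|\frac1m\sum_iY_i\Big|^q\Big)^{1/q}\le C\sqrt{q/m}.\tag{1}$$

Symmetrization and the contraction principle [18, Lemma 6.3, Th. 4.12] give, for a separable class $\mathcal U$ of bounded functions and independent random signs $\varepsilon_i$,

$$E\sup_{u\in\mathcal U}\Big|\frac1m\sum_i|u(x_i)|-\int|u|\,d\mu\Big|^q\le4^qE\sup_{u\in\mathcal U}\Big|\frac1m\sum_i\varepsilon_iu(x_i)\Big|^q.\tag{2}$$

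## III. Measures of Sparsity

For a dictionary $G=\{g_1,\dots,g_k\}$ on $X$, the *$G$-variation* of $h:X\to\mathbb R$ is

$$\|h\|_G:=\min\Big\{\|w\|_1\ \Big|\ h=\sum_jw_jg_j\text{ on }X\Big\}.$$

For networks with a thresholded output, we use the inverse margin

$$\|f_a\|_G^+:=\min\Big\{\|w\|_1\ \Big|\ f_a\sum_jw_jg_j\ge1\text{ on }X\Big\}.$$

The minimum of the empty set is $\infty$, and $1/\infty=0$. Note that $1\le\|f_a\|_G^+\le\|f_a\|_G$. The performance of the best tailored dictionary is

$$V_k(X):=\inf_{\operatorname{card}G\le k}\big(E_a\|f_a\|_G^2\big)^{1/2}.$$

We compare it with

$$\Lambda(K,\lambda):=\inf_{g_1,\dots,g_K}\Big(E_a\inf_{w\in\mathbb R^K}\Big[\|w\|_1+\lambda\Big\|f_a-\sum_jw_jg_j\Big\|_\mu\Big]^2\Big)^{1/2},$$

where the $g_j$ range over units on $\Omega$. The inner problem has the form of the square-root lasso [19]. The quantity $V_k^+$ is defined using $\|\cdot\|_G^+$, and $\Lambda^+$ using the residual $(1-f_a\sum_jw_jg_j)_+$.

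Residuals will be computed by the following dictionary, which needs no prior knowledge. For $k\le 2^m$ it is obtained by choosing sign vectors at random.

*Theorem 3.1 ([16], [17]):* There is an absolute constant $C_0\ge8$ such that for $k\ge C_0m$, some dictionary $G_0$ of at most $k$ binary-valued functions on $X$ satisfies, for every $h:X\to\mathbb R$,

$$\|h\|_{G_0}\le C\Big(\max_i|h(x_i)|+\sqrt{\frac m{\ln(k/m)}}\,\|h\|_X\Big).$$

## IV. Probabilistic Bounds for Tailored Dictionaries

The lower bounds in [1] rest on correlations between units and the task itself. We correlate units instead with a *test function* $\psi_a$ attached to the task. For $\psi\in L^2(\rho\times\mu)$, define the seminorm

$$\Gamma_k(\psi):=\sup_{g_1,\dots,g_k}\Big(E_a\max_j\langle g_j,\psi_a\rangle_\mu^2\Big)^{1/2},$$

where the supremum is over units on $\Omega$. A tailored dictionary has $km$ free values. The next theorem shows that this freedom adds only a term of order $\sqrt{\ln k/m}$.

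*Theorem 4.1:* Let $\psi\in L^2(\rho\times\mu)$. With probability at least $1-2/k$, every dictionary $G$ on $X$ with at most $k$ units satisfies

$$\Big(E_a\frac{\langle f_a,\psi_a\rangle_\mu^2}{\|f_a\|_G^2}\Big)^{1/2}\le\Gamma_k(\psi)+C\gamma\|\psi\|.\tag{3}$$

If $f\psi\ge0$, the same holds with $\|f_a\|_G^+$.

*Proof:* By homogeneity, assume $\|\psi\|=1$. Replacing $d\rho$ by $\|\psi_a\|_\mu^2\,d\rho$ and $\psi_a$ by $\psi_a/\|\psi_a\|_\mu$ changes no term of (3). So we may assume $\|\psi_a\|_\mu=1$ for all $a$. Put $q:=\ln k\ge2$ and $p:=q/(q-1)\le2$.

*Truncation.* Let $\varphi_a:=\psi_a\mathbf 1[|\psi_a|\le1/\gamma]$. Then $\int|\psi_a-\varphi_a|\,d\mu\le\gamma$, and hence $\Gamma_k(\varphi)\le\Gamma_k(\psi)+\gamma$.

*Two events.* Define

$$D(a):=|\langle f_a,\varphi_a\rangle_X-\langle f_a,\varphi_a\rangle_\mu|.$$

By (1) and Fubini's theorem, $E\|D\|_{\rho,q}^q\le(C\gamma)^q$.

For $\alpha\in L^p(\rho)$, let $T\alpha(x):=E_a\alpha(a)\varphi_a(x)$, and set

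$$Z:=\sup_{\|\alpha\|_{\rho,p}\le1}\Big|\frac1m\sum_i|T\alpha(x_i)|-\int|T\alpha|\,d\mu\Big|.$$

Applying (2), the duality of $L^p$ and $L^q$, and then (1), we get

$$EZ^q\le4^qE\,E_a\Big|\frac1m\sum_i\varepsilon_i\varphi_a(x_i)\Big|^q\le(C\gamma)^q.$$

Since $e^{-q}=1/k$, Markov's inequality shows that, with probability at least $1-2/k$,

$$\|D\|_{\rho,2}\le C\gamma\quad\text{and}\quad Z\le C\gamma.\tag{4}$$

These events do not refer to a dictionary. Fix $X$ satisfying them.

*Passing from $X$ to $\Omega$.* Let $G=\{g_1,\dots,g_k\}$ be any dictionary on $X$, and put $M(a):=\max_j|\langle g_j,\varphi_a\rangle_X|$. We claim that

$$\|M\|_{\rho,2}\le\Gamma_k(\varphi)+eZ.\tag{5}$$

Assume the left side is positive. Partition $A$ into sets $A_j$ according to the first index attaining the maximum, and let

$$\alpha_j(a):=\mathbf 1_{A_j}(a)\,\langle g_j,\varphi_a\rangle_X/\|M\|_{\rho,2}.$$

These functions have disjoint supports, and $\sum_j\|\alpha_j\|_{\rho,2}^2=1$. As $|g_j|\le1$,

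$$\|M\|_{\rho,2}=\sum_j\langle g_j,T\alpha_j\rangle_X\le\sum_j\int|T\alpha_j|\,d\mu+Z\sum_j\|\alpha_j\|_{\rho,p}.$$

The functions $\tilde g_j:=\operatorname{sgn}T\alpha_j$ are units on $\Omega$. By the Cauchy–Schwarz inequality,

$$\sum_j\int|T\alpha_j|\,d\mu=E_a\sum_j\alpha_j(a)\langle\tilde g_j,\varphi_a\rangle_\mu\le\Gamma_k(\varphi).$$

Hölder's inequality and the disjointness of supports give

$$\sum_j\|\alpha_j\|_{\rho,p}\le k^{1/q}\Big\|\sum_j\alpha_j\Big\|_{\rho,p}\le e.$$

This proves (5).

*Conclusion.* When $\|f_a\|_G$ is finite, $|\langle f_a,\varphi_a\rangle_X|\le\|f_a\|_GM(a)$. Since $\|f_a\|_G\ge1$,

$$|\langle f_a,\psi_a\rangle_\mu|/\|f_a\|_G\le M(a)+D(a)+\gamma.$$

Now (3) follows from (4) and (5).

If $f\psi\ge0$ and $f_au\ge1$ on $X$, then $0\le\langle f_a,\varphi_a\rangle_X\le\langle u,\varphi_a\rangle_X$. So the last step also applies to $\|f_a\|_G^+$. □

If $\beta>0$ bounds the right side of (3), then Markov's inequality gives, for every $\eta>0$,

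$$\rho\big(\|f_a\|_G<\eta\,|\langle f_a,\psi_a\rangle_\mu|/\beta\big)\le\eta^2.\tag{6}$$

The next theorem is the main result. Its proof shows that every prior has test functions giving an essentially optimal bound.

*Theorem 4.2:* For every prior and every data distribution, the following hold.

1) With probability at least $1-2/k$,
$$V_k(X)\ge c\,\Lambda\big(km,\sqrt{m/\ln k}\big).$$

2) For $K\ge C_0m$,
$$\big(EV_{2K}(X)^2\big)^{1/2}\le C\Big(1+\Lambda\big(K,\sqrt{m/\ln(K/m)}\big)\Big).$$
This bound is achieved by $K$ units chosen independently of $X$, together with the dictionary of Theorem 3.1.

Both statements also hold for $V^+$ and $\Lambda^+$.

*Proof:* 1) Let $t:=\Lambda(km,1/\gamma)/4$. This number is finite, and we may assume it is positive. Let $S$ consist of all functions

$$u(a,x)=\sum_{j=1}^kw_j(a)g_j(x),$$

where the $g_j$ are arbitrary units on $\Omega$ and $E_a\|w(a)\|_1^2\le1$. Then $\|u\|\le1$ on $S$, and $\sup_{u\in S}\langle u,\psi\rangle=\Gamma_k(\psi)$. With $U$ the unit ball of $L^2(\rho\times\mu)$, put

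$$\mathcal C:=t(\operatorname{conv}S+\gamma U).$$

Suppose that $f$ lies in the closure of $\mathcal C$. Then $\|f-t\bar u\|\le\frac32t\gamma$ for some $\bar u\in\operatorname{conv}S$. Following Maurey (see [4]), draw $m$ independent elements of $S$ with mean $\bar u$. Their average has mean squared distance at most $1/m\le\gamma^2$ from $\bar u$. Hence some $u_1,\dots,u_m\in S$ satisfy

$$\Big\|f-\frac tm\sum_iu_i\Big\|\le\frac52t\gamma.$$

This approximation uses $km$ units, and its weights satisfy $(E_a\|w(a)\|_1^2)^{1/2}\le t$. Thus $4t=\Lambda(km,1/\gamma)\le\frac72t$, a contradiction.

By the Hahn–Banach theorem, there is therefore a function $\psi$ with

$$\langle f,\psi\rangle>t\big(\Gamma_k(\psi)+\gamma\|\psi\|\big).$$

It does not depend on $X$, so Theorem 4.1 applies. On the event of that theorem, the Cauchy–Schwarz inequality gives, for every $G$,

$$\langle f,\psi\rangle\le\big(E_a\|f_a\|_G^2\big)^{1/2}\big(\Gamma_k(\psi)+C\gamma\|\psi\|\big).$$

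Hence $V_k(X)\ge ct$.

For $V_k^+$, define $t$ using $\Lambda^+$ and add to $\mathcal C$ the cone $\{v\mid fv\le0\}$. For $v$ in this cone, $(1-fu)_+\le|f-u-v|$ pointwise, so the same contradiction arises. The separating functional is bounded above on the cone, which forces $f\psi\ge0$ almost everywhere. The second assertion of Theorem 4.1 then applies.

2) Let $\lambda:=\sqrt{m/\ln(K/m)}$. Choose units $g_1,\dots,g_K$ and measurable weights $w(a)$ attaining $\Lambda(K,\lambda)$ to within $1$. Put $u_a:=\sum_jw_j(a)g_j$ and $r_a:=f_a-u_a$, so that $|r_a|\le1+\|w(a)\|_1$.

Let $G$ consist of the restrictions of the $g_j$ and the dictionary $G_0$ of size $K$. By Theorem 3.1,

$$\|f_a\|_G\le C\big(1+\|w(a)\|_1+\lambda\|r_a\|_X\big).$$

Square this inequality, take means, and use $E\|r_a\|_X^2=\|r_a\|_\mu^2$. For $V^+$, take $r_a:=f_a(1-f_au_a)_+$, which ensures $f_a(u_a+r_a)\ge1$. □

For $k\ge C_0$ and $K=km$, the same value of $\Lambda$ occurs in both parts. Since $V_k(X)\ge1$, tailoring a dictionary to the data saves at most a factor $2m$ in size, up to a constant factor in the norm.

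Two familiar statistics of the prior give explicit bounds. Let

$$\tau_K:=\inf_{\dim H\le K}E_a\operatorname{dist}(f_a,H)^2,\qquad\delta_K:=\inf_{g_1,\dots,g_K}E_a\min_j\|f_a-g_j\|_\mu^2,$$

where $H$ ranges over subspaces of $L^2(\mu)$ and the $g_j$ over units. These are the errors of principal component analysis and of $K$-means clustering of the tasks. Directly from the definition,

$$\lambda\sqrt{\tau_K}\le\Lambda(K,\lambda)\le1+\lambda\sqrt{\delta_K}.$$

*Corollary 4.3:* With probability at least $1-2/k$,

$$V_k(X)\ge c\sqrt{m\tau_{km}/\ln k}.$$

If $k\ge C_0m$, then

$$\big(EV_{2k}(X)^2\big)^{1/2}\le C\Big(1+\sqrt{m\delta_k/\ln(k/m)}\Big).$$

## V. Suitability of Dictionaries for Geometric Priors

We first take $\mu$ uniform on the sphere $S^d\subset\mathbb R^{d+1}$, $d\ge2$. A prior is *isotropic* if $f_a\circ R$ and $f_a$ have the same distribution in $L^2(\mu)$ for every rotation $R$. An example is the thresholded output of a network of any depth whose first-layer weights are independent standard Gaussians, independent of the other parameters. The balance of a task $h$ is measured by

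$$v(h):=1-\Big(\int h\,d\mu\Big)^2.$$

We recall some facts on spherical harmonics (see [20]). Let $h^{(j)}$ be the projection of $h$ onto the space $H_j$ of harmonics of degree $j$. Then $\dim H_j\ge\binom{j+d-1}j$. For a uniformly random rotation, Schur orthogonality gives

$$E_R\langle g,h\circ R\rangle_\mu^2=\sum_j\frac{\|g^{(j)}\|_\mu^2\|h^{(j)}\|_\mu^2}{\dim H_j}.\tag{7}$$

For a uniformly random pair $x,y$ at angle $\theta$,

$$Eh(x)h(y)=\sum_j\|h^{(j)}\|_\mu^2P_j(\cos\theta),$$

where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. Put $\omega_j:=\sqrt{j(j+d-1)/d}$. Then $P_j'(1)=\omega_j^2$, and on $[-1,1]$ we have $|P_j|\le1$, $|P_j'|\le\omega_j^2$, and $|P_j''|\le\omega_j^4$. Also, $|P_j(0)|\le1/2$ for $j\ge1$.

The next lemma shows that a balanced binary function cannot be concentrated on low degrees.

*Lemma 5.1:* For every measurable $h:S^d\to\{-1,1\}$ and every $\ell\ge1$,

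$$\tau:=\sum_{j>\ell}\|h^{(j)}\|_\mu^2\ge\frac{v(h)}{60\,\omega_\ell}.$$

*Proof:* Let

$$\sigma(\theta):=\sum_j\|h^{(j)}\|_\mu^2\big(1-P_j(\cos\theta)\big).$$

This is twice the probability that a pair at angle $\theta$ has different labels. A union bound along a random great circle gives $\sigma(n\theta)\le n\sigma(\theta)$ for $n\theta\le\pi$.

Take $n:=\lceil\pi\omega_\ell\rceil$ and $\theta:=\pi/(2n)$. Then $s:=1-\cos\theta\le1/(8\omega_\ell^2)$, and $s':=1-\cos2\theta$ lies in $[15s/4,4s]$. For $j\le\ell$, Taylor's formula gives

$$1-P_j(1-s)\le\omega_j^2s,\qquad1-P_j(1-s')\ge\tfrac34\omega_j^2s'\ge2.8\,\omega_j^2s.$$

With $L:=s\sum_{j\le\ell}\omega_j^2\|h^{(j)}\|_\mu^2$, we obtain

$$2.8L\le\sigma(2\theta)\le2\sigma(\theta)\le2L+4\tau.$$

Thus $L\le5\tau$ and $\sigma(\theta)\le7\tau$. Finally, $v(h)/2\le\sigma(\pi/2)\le7n\tau$, and $14n\le60\,\omega_\ell$. □

*Theorem 5.2:* Let the prior be isotropic, and let $\binom{\ell+d-1}\ell\ge km$. With probability at least $1-2/k$, every dictionary $G$ on $X$ with at most $k$ units satisfies, for all $\eta>0$,

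$$\rho\Big(\|f_a\|_G<c\eta\sqrt{\frac{v(f_a)\,m}{\omega_\ell\ln k}}\Big)\le\eta^2.$$

One can choose $\ell$ with

$$\omega_\ell\le C\sqrt{\ln(km)}\,(km)^{1/(d-1)}.$$

If $km\le d^s$ for an integer $s$, one can choose $\ell$ with $\omega_\ell$ bounded in terms of $s$ alone.

*Proof:* Let $\psi_a$ be $\sum_{j>\ell}f_a^{(j)}$ scaled to norm one, or zero if this sum vanishes. The construction commutes with rotations. By isotropy and (7), every unit $g$ satisfies $E_a\langle g,\psi_a\rangle_\mu^2\le1/(km)$. Bounding a maximum by a sum gives $\Gamma_k(\psi)\le1/\sqrt m\le\gamma$.

By Lemma 5.1, $\langle f_a,\psi_a\rangle_\mu^2\ge v(f_a)/(60\,\omega_\ell)$. The first assertion now follows from (6).

To choose $\ell$, put $K:=km$ and $n:=d-1$, and use $\binom ab\ge(a/b)^b$.

- If $K\le2^n$, take $\ell=\lceil\log_2K\rceil\le n$. Then $\omega_\ell^2\le2\ell$.
- If $K>2^n$, take $\ell=\lceil nK^{1/n}\rceil$. Then $\omega_\ell\le3\sqrt nK^{1/n}$ and $n<\log_2K$.

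When $K\le d^s$ and $d\ge4s^2$, the choice $\ell=2s$ works, with $\omega_\ell\le 2s$. When $K\le d^s$ and $d<4s^2$, the number $K$ is itself bounded in terms of $s$. □

For balanced tasks and $m\le k\le2^d$, the lower bound has order $\sqrt m/(\ln k)^{3/4}$. If $k$ is polynomial in $d$, it has order $\sqrt{m/\ln k}$. The latter is the bound that [1] gives for independent uniform labels, and by Theorem 3.1 it is optimal for large $m$ and $m^2\le k\le2^m$.

We next determine the trade-off for *linear classifiers* $f_a(x)=\operatorname{sgn}(a\cdot x)$, with $a$ uniform on $S^d$. Labels depend only on the direction of $x$, so we may take $\mu$ to be the standard Gaussian measure on $\mathbb R^{d+1}$. For $h\in L^1(0,\infty)\cap L^2(0,\infty)$, define

$$\psi^h_a(x):=\int_0^\infty h(\xi)\sin(\xi\,a\cdot x)\,d\xi,\qquad\xi_0:=\sqrt{2\ln m}\,(km)^{1/d}.$$

*Lemma 5.3:* We have $\|\psi^h\|\le2\|h\|_{L^2}$. If $h$ vanishes on $(0,\xi_0)$, then $\Gamma_k(\psi^h)\le3\|h\|_{L^2}/\sqrt m$.

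*Proof:* For $a,b\in S^d$ and $\xi,\zeta>0$,

$$\int\sin(\xi\,a\cdot x)\sin(\zeta\,b\cdot x)\,d\mu=e^{-(\xi^2+\zeta^2)/2}\sinh(\xi\zeta\,a\cdot b).$$

The absolute value is at most $\frac12e^{-(\xi-\zeta)^2/2}e^{-\xi\zeta(1-|a\cdot b|)}$. Young's convolution inequality gives the first assertion. When $h$ vanishes on $(0,\xi_0)$, it also gives

$$|\langle\psi_a^h,\psi_b^h\rangle_\mu|\le2\|h\|_{L^2}^2e^{-\xi_0^2(1-|a\cdot b|)}\le2\|h\|_{L^2}^2\Big(\frac1m+I(a,b)\Big),$$

where $I$ is the indicator of $1-(a\cdot b)^2\le(km)^{-2/d}$.

For fixed $a$, the variable $1-(a\cdot b)^2$ has density proportional to $z^{d/2-1}(1-z)^{-1/2}$ on $(0,1)$. Substituting $z=yz'$ shows that its distribution function at $y$ is at most $y^{d/2}$. Hence $E_bI(a,b)\le1/(km)$. Using $2|\alpha(a)\alpha(b)|\le\alpha(a)^2+\alpha(b)^2$ in the term containing $I$, we get

$$\|E_a\alpha(a)\psi^h_a\|_\mu\le\sqrt2\,\|h\|_{L^2}\Big(\frac{\|\alpha\|_{\rho,1}}{\sqrt m}+\frac{\|\alpha\|_{\rho,2}}{\sqrt{km}}\Big).\tag{8}$$

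Given units $g_1,\dots,g_k$, construct $\alpha_j$ as in the proof of Theorem 4.1, now from the correlations $\langle g_j,\psi_a^h\rangle_\mu$. Then

$$\big(E_a\max_j\langle g_j,\psi_a^h\rangle_\mu^2\big)^{1/2}\le\sum_j\|E_a\alpha_j(a)\psi_a^h\|_\mu.$$

Apply (8), noting that $\sum_j\|\alpha_j\|_{\rho,1}\le1$ and $\sum_j\|\alpha_j\|_{\rho,2}\le\sqrt k$. □

*Theorem 5.4:* For linear classifiers, put

$$N:=\frac m{k^{1/d}\ln k},\qquad N_*:=\frac N{m^{1/d}\sqrt{\ln m}}.$$

1) With probability at least $1-4/k$, every dictionary $G$ on $X$ with at most $k$ units satisfies, for all $\eta>0$,
$$\rho\big(\|f_a\|_G<c\eta N_*^{1/2}\big)\le\eta^2,\qquad\rho\big(\|f_a\|_G^+<c\eta N_*^{1/3}\big)\le\eta^2.$$

2) If $k\ge\max(m^2,C_0m)$, then
$$\big(EV_{2k}(X)^2\big)^{1/2}\le C(1+N^{1/2}).$$
If also $k\ge200^d$, then
$$\big(EV^+_{2k}(X)^2\big)^{1/2}\le C\big(1+(N\sqrt{\ln m})^{1/3}\big).$$

*Proof:* 1) Note that $\gamma^2\xi_0=\sqrt2/N_*$ and $\xi_0\ge1$. The variable $s=a\cdot x$ is standard Gaussian. For $\xi\ge1$,

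$$E\sin(\xi|s|)=\sqrt{\frac2\pi}\int_0^\xi e^{(y^2-\xi^2)/2}dy\ge\sqrt{\frac2\pi}\,\frac{1-e^{-\xi^2}}\xi\ge\frac1{2\xi}.$$

For $h=\mathbf 1_{[\xi_0,2\xi_0]}$, this gives $\langle f_a,\psi_a^h\rangle_\mu\ge\frac12\ln2$. By Lemma 5.3, the right side of (3) is at most $C\gamma\sqrt{\xi_0}$. The first bound follows from (6).

For the second bound we may assume $\gamma^2\xi_0\le1$, since $\|f_a\|_G^+\ge1$. Let $\omega:=(\xi_0/\gamma)^{2/3}\ge\xi_0$ and $h(\xi):=(\xi/\omega)e^{-\xi^2/(2\omega^2)}$. Then $\|h\|_{L^2}\le\sqrt\omega$ and

$$\psi_a^h(x)=\sqrt{\pi/2}\;\omega^2s\,e^{-\omega^2s^2/2}.$$

Thus $f\psi^h\ge0$ and $\langle f_a,\psi^h_a\rangle_\mu=\omega^2/(1+\omega^2)\ge1/2$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $h_0(\xi):=h(\xi)\chi(\xi/\xi_0)$,

$$\psi_a^{h_0}(x)=\frac{\xi_0^2}{2\omega}\int_{\mathbb R}y\,e^{-y^2\xi_0^2/(2\omega^2)}\chi(y)\sin(y\xi_0s)\,dy.$$

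Two integrations by parts bound the integral by $C(1+\xi_0|s|)^{-2}$. Hence

$$\Gamma_k(\psi^{h_0})\le\sup_a\int|\psi_a^{h_0}|\,d\mu\le C\xi_0/\omega.$$

Lemma 5.3 applies to $h-h_0$. The right side of (3) is therefore at most

$$C\big(\xi_0/\omega+\gamma\sqrt\omega\big)=2C(\gamma^2\xi_0)^{1/3},$$

and Markov's inequality gives the second bound.

2) For $0<\theta\le2$, comparing volumes in a spherical shell shows that $S^d$ has a $\theta$-net with at most $2(d+1)(1+2/\theta)^d\le(16/\theta)^d$ points. Since $\|f_a-f_b\|_\mu^2\le2|a-b|$, we get $\delta_k\le32k^{-1/d}$. The first bound follows from Corollary 4.3, because $\ln(k/m)\ge\frac12\ln k$.

For the second bound, put $\theta:=400k^{-1/d}\le2$ and $B:=12\sqrt{\ln m}$. Let $b$ range over a $\theta$-net as above, and $y$ over a $\frac12$-net of $S^d$ with at most $5^{d+1}\le25^d$ points. Writing $\operatorname{clip}$ for truncation to $[-1,1]$, we use the at most $k$ units

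$$g_{b,y}(x):=\operatorname{clip}\frac{(b+2\theta y)\cdot x}{B\theta}.$$

Given $a$, choose $b$ with $|a-b|\le\theta$. The convex hull of the second net contains the ball of radius $1/2$. So $a=\sum_yp_y(b+2\theta y)$ for some probability vector $p$. Set

$$u:=\sum_yp_yg_{b,y},\qquad z_y:=(b+2\theta y-a)\cdot x/\theta.$$

Each $z_y$ is centered Gaussian with variance at most $9$, and $\sum_yp_yz_y=0$. For $z\ge0$,

$$\operatorname{clip}\frac{z+z_y}B\ge\frac{\min(z,B/2)+z_y-(z_y-B/2)_+}B.$$

Averaging this inequality, and arguing symmetrically when $a\cdot x<0$, gives

$$f_au\ge\min\Big(\frac{|a\cdot x|}{B\theta},\frac12\Big)-r,\qquad r:=\frac1B\sum_yp_y(|z_y|-B/2)_+.$$

The Gaussian tail bound gives $E(|z_y|-B/2)_+^2\le18e^{-B^2/72}$, so $\|r\|_\mu\le1/m$. For $t\ge2$,

$$(1-tf_au)_+\le\mathbf 1[|a\cdot x|<B\theta/t]+tr.$$

With $\lambda:=\sqrt{m/\ln(k/m)}\le m$, it follows that $\Lambda^+(k,\lambda)\le2t+\lambda\sqrt{B\theta/t}$. Take $t=2+(\lambda^2B\theta)^{1/3}$ and apply Theorem 4.2. □

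For $d\ge\ln m$, the factor $m^{1/d}$ is bounded, and the two parts differ only by powers of $\ln m$. Comparison with Theorem 5.2 then shows that, for a linear output, linear classifiers form the cheapest isotropic prior on balanced tasks, up to a factor $O((\ln k)^{1/4})$.

In low dimension, higher moments of the correlations can give more. We use the local smoothing theorem of Guth, Wang, and Zhang [21]. It implies that if $\omega\ge1$ and the Fourier transform of $u$ is supported in $\omega\le|\xi|\le2\omega$, then for every $\varepsilon>0$,

$$\Big(\int_1^2\|e^{\pm ir\sqrt{-\Delta}}u\|_{L^4(\mathbb R^2)}^4\,dr\Big)^{1/4}\le C_\varepsilon\omega^\varepsilon\|u\|_{L^4(\mathbb R^2)}.\tag{9}$$

*Theorem 5.5:* Let $\mu$ be uniform on $\Omega=[-4,4]^2$. Let $f_a=2\cdot\mathbf 1_{D_a}-1$, where $D_a$ is the disc with center $y$ and radius $r$, and $a=(y,r)$ is uniform on $[-1,1]^2\times[1,2]$. Let $k\le m^2$ and $\varepsilon>0$. With probability at least $1-2/k$, every dictionary $G$ on $X$ with at most $k$ units satisfies, for all $\eta>0$,

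$$\rho\big(\|f_a\|_G<c_\varepsilon\eta\,m^{1/4-\varepsilon}k^{-1/8}\big)\le\eta^2.$$

*Proof:* Fix a nonzero radial Schwartz function $\phi$ whose Fourier transform is nonnegative and supported in $1\le|\xi|\le2$. Put $\phi_\omega:=\omega^2\phi(\omega\,\cdot)$ and $\psi_a:=\mathbf 1_{D_a}*\phi_\omega$. The centered disc has Fourier transform

$$2\pi r\frac{J_1(r|\xi|)}{|\xi|}=\sqrt{8\pi r}\,|\xi|^{-3/2}\cos\big(r|\xi|-\tfrac{3\pi}4\big)+O(|\xi|^{-5/2}).\tag{10}$$

For $\omega$ above an absolute constant, Plancherel's identity gives $\|\psi_a\|_\mu^2\le C/\omega$ and $\int_{D_a}\psi_a\,dx\ge c/\omega$. Moreover, $\int_{\mathbb R^2}\psi_a\,dx=0$ and $\int_{\mathbb R^2\setminus\Omega}|\psi_a|\,dx=O(\omega^{-2})$. Hence $\langle f_a,\psi_a\rangle_\mu\ge c/\omega$.

Extend a unit $g$ by zero outside $\Omega$. As a function of $y$, the quantity $64\langle g,\psi_a\rangle_\mu$ is obtained by applying the multiplier (10) to $g*\phi_\omega$.

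The multiplier $|\xi|^{-3/2}\hat\phi(\xi/\omega)$ has a kernel of $L^1$-norm $O(\omega^{-3/2})$. By (9), the main term of (10) therefore contributes at most $C_\varepsilon\omega^{-3/2+\varepsilon}$ in $L^4(dy\,dr)$. For each $r$, the remainder contributes $O(\omega^{-5/2})$ in $L^2(dy)$. Its frequencies are at most $2\omega$, so it contributes $O(\omega^{-2})$ in $L^4(dy)$.

Bounding a maximum of $k$ terms by their $l_4$-norm, we get

$$\Gamma_k(\psi)\le C_\varepsilon k^{1/4}\omega^{-3/2+\varepsilon}.$$

Now (3) bounds $(E_a\|f_a\|_G^{-2})^{1/2}$ by $C_\varepsilon(k^{1/4}\omega^{-1/2+\varepsilon}+\gamma\sqrt\omega)$. Take $\omega=Cm^{1/2}k^{1/4}$ and apply Markov's inequality. □

These bounds apply to static range counting. A *scheme* for $m$ weighted points stores $k$ linear forms in the weights, with coefficients bounded in absolute value by $W\ge1$. Stored subset sums have $W=1$. For each range, the scheme specifies at most $Q$ stored forms, with signs and possibly with repetitions, whose sum equals the total weight in the range for all weights.

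*Corollary 5.6:* For $d\ge2$ and $k\ge\max(m,8)$, there is a set of $m$ points in $\mathbb R^d$ on which every scheme for half-spaces satisfies

$$QW\ge\frac{c\sqrt m}{(km)^{1/(2d)}(\ln k)^{3/4}}.$$

For $8\le k<m^2$ and $\varepsilon>0$, there is a set of $m$ points in the plane on which every scheme for discs satisfies

$$QW\ge c_\varepsilon m^{1/4-\varepsilon}k^{-1/8}.$$

*Proof:* Divide the coefficient vectors of the stored forms by $W$ and adjoin the constant function $1$. With respect to these $k+1$ units, the $\{-1,1\}$-valued indicator of every range has variation at most $2QW+1\le3QW$. For discs, apply Theorem 5.5 with $\eta=1/2$.

For half-spaces, take $X$ satisfying Theorem 5.4 for $k+1$ units. Write $x_i=(y_i,s_i)\in\mathbb R^d\times\mathbb R$, where $s_i\ne0$ almost surely, and use the points $y_i/s_i$. For $a=(a',a'')$,

$$f_a(x_i)=\operatorname{sgn}(s_i)\operatorname{sgn}(a'\cdot y_i/s_i+a'')$$

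for almost every $a$. Multiplying the $i$th value of every unit by $\operatorname{sgn}s_i$ thus gives a dictionary on $X$ with $\|f_a\|_G\le3QW$ for almost every $a$. Apply Theorem 5.4 with $\eta=1/2$. □

With near-linear storage of subset sums, the bounds are $m^{1/2-1/d-o(1)}$ for half-spaces and $m^{1/8-o(1)}$ for discs. They remain polynomial for storage up to $m^{d-1-\varepsilon}$ and $m^{2-\varepsilon}$, respectively.

## VI. Conclusion

On sampled domains, one construction gives a near-optimal dictionary for every prior. It approximates the tasks in the mean-square sense by units chosen in advance, and it computes the residuals by random units. A dictionary tailored to the sample can improve on it only by a constant factor in the norm and a factor of order $m$ in size.

Consequently, a prior can carry a great deal of information and still be of little use for sparsity. A linear classifier on $m$ points is specified by $O(d\ln m)$ bits. Yet for $m\le k\le2^d$, its variation is nearly that of $m$ random labels, and the same is true of every isotropic prior on balanced tasks.

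## VII. Discussion

As in [1], sparsity is measured by the $l_1$-norm. Our lower bounds limit the number of units when output weights are bounded, but not when they are unrestricted. Likewise, Corollary 5.6 needs bounded coefficients. Comparable explicit bounds for unrestricted linear data structures would have consequences for matrix rigidity [11].

The bounds in [1] hold on every fixed domain, whereas ours use the randomness of the domain. Some such assumption is necessary. On collinear points, for example, there are at most $2m$ linear classifiers, and all of them can be placed in the dictionary.

We do not know whether the factor $m$ in the dictionary size in Theorem 4.2 can be removed. For linear classifiers, the corresponding factor in Theorem 5.4 changes the norm only by a constant when $d\ge\ln m$. In fixed dimension it leaves a polynomial gap, and for half-planes with $k\ge m$ our bound is trivial.
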